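# Exponential Penalty Functions without Global Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy proved that limit points of global maximizers of his exponential penalty functions solve the nonlinear program. We show that approximate stationary points suffice once their penalty function values are within a *fixed* tolerance of the optimal value. The feasible region is compact, the trial solutions are bounded, and the data are continuous and definable in an o-minimal structure. No convexity, differentiability or constraint qualification is assumed. One tolerance serves for all admissible parameter sequences whose scale factor $s(k)$ tends to infinity. For bounded $s(k)$ the tolerance must also stay below $1/s(k)$.

For subanalytic data and Murphy's range of parameters we obtain convergence rates. If, in addition, some optimal solution is a limit of strictly feasible points, we give a condition under which near-global maximizers become feasible. For polynomials of degree at most $d$ in $n$ variables, the exponent in these results is explicit, independent of the number of constraints, and of the best possible order $d^{-n}$ for fixed $n$.

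---

The subject of this paper is the nonlinear program (NLP)

$$\underset{x\in E^n}{\text{maximize}}\ f(x)\tag{1}$$

subject to

$$g_i(x)\le 0,\qquad i=1,\dots,m.\tag{2}$$

Theorems asserting that a penalty method reaches a global solution normally require every subproblem to be solved globally, with an error that tends to zero [7, 14]. Without convexity, an unconstrained routine supplies only a local maximizer or a point with a small gradient. We show that, for exponential penalties and a broad class of data, such points are enough after a fixed accuracy in value has been reached.

The penalty functions are those of Murphy [19]:

$$F_k(x)=f(x)-P_k(x),\qquad P_k(x)=\frac1{s(k)}\sum_{i=1}^m e^{r(k)g_i(x)}.\tag{3}$$

He takes $r(k)\ge s(k)\ge1$, $r(k)\to\infty$, continuous data and a compact feasible region. His Theorems 1 and 2 say that every limit point of a bounded sequence of global maximizers is optimal, provided that the strictly feasible points are dense in the feasible region or that $s(k)\uparrow\infty$. He also proves eventual feasibility for convex programs and an error bound $m/s(k)$ for feasible global maximizers; see also [20].

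Later work identifies the limit of the whole trajectory for linear programs and classes of convex programs [1, 3, 9, 11]. For nonconvex programs, exponential multiplier methods with approximately stationary iterates reach Karush–Kuhn–Tucker (KKT) points under constraint qualifications [13]. Without a qualification, the usual conclusion for penalty methods is an approximate KKT condition [2, 22]. An example below shows that this condition cannot yield our theorem. Basu and Mohammad-Nezhad [5] show that limits of logarithmic barrier paths are critical on a stratum when polynomial constraints are in general position.

Closest in method are the Sard theorem of Kurdyka, Orro and Simon [17] and Schechtman's study of limits of gradients in definable families [23]. Arguments of that kind give finitely many limiting critical values for a one-parameter family, and so apply when $s$ is a prescribed definable function of $r$. With two free parameters finiteness can fail. As $(a,b)\to0$ with $b>0$, the functions $x+\sqrt b\,/\,(1+(x-a/b)^2/b^2)$ converge uniformly to $x$, yet every point is a limit of their local maximizers. Our proof rests on identities special to (3).

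Theorem 1 is the main result. Theorem 2 describes the feasible limit points when no tolerance is imposed. Theorems 3, 4 and 5 treat feasibility and rates. Like Murphy's theorem, ours concerns limit points, and we do not assert that the whole sequence converges.

## Convergence Results

Put

$$\varphi=\max_i g_i,\qquad S=\{\varphi\le0\},\qquad T=\{\varphi<0\}.\tag{4}$$

Let $f^*$ be the optimal value, $S^*$ the set of optimal solutions, and $a_+=\max(a,0)$. The *slope* of a function $F$ at $x$ is

$$\limsup_{z\to x}\frac{(F(z)-F(x))_+}{|z-x|}.\tag{5}$$

It is zero at a local maximizer and equals $|\nabla F(x)|$ where $F$ is differentiable. We write $\sigma_k$ for the slope of $F_k$ at the trial solution $x^k$.

An *o-minimal structure* is a collection of subsets of the spaces $E^p$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $E^1$ are finite unions of points and intervals. Its members, and functions whose graphs are members, are called *definable*. One such structure contains all analytic functions restricted to balls, together with $\exp$, $\log$, real powers, maxima and their compositions. We use the monotonicity theorem, $C^1$ cell decomposition and definable choice [12]. Every o-minimal structure is contained in one in which $\exp$ is definable [24], so we assume that it is.

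**Theorem 1.** Suppose that

(a) $S$ is nonempty and compact,

(b) $f,g_1,\dots,g_m$ are continuous, and their restrictions to closed balls are definable in one o-minimal structure,

(c) $X$ is a closed ball containing $S$ in its interior.

Then there is an $\varepsilon>0$, depending only on $f$, the $g_i$ and $X$, with the following property. Let

(d) $x^k\in X$, $\ r(k)\to\infty$, $\ s(k)\ge1$ and $\log s(k)/r(k)\to0$,

(e) $\sigma_k\to0$,

(f) $\liminf F_k(x^k)>f^*-\varepsilon$,

(g) either $s(k)\to\infty$, or $s(k)$ is bounded and $\limsup s(k)\,(f^*-F_k(x^k))<1$.

Then every limit point of $x^k$ is optimal in NLP, and $F_k(x^k)\to f^*$. If $s(k)$ is bounded, then $x^k\in T$ for all large $k$.

Murphy's global maximizers have $\sigma_k=0$ and $\liminf F_k(x^k)\ge f^*$. On passing to subsequences along which $s(k)$ is bounded or tends to infinity, we recover both of his convergence theorems for definable data.

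Condition (b) cannot be replaced by smoothness. Take $g_1=x^2-1$ and $f=-e^{-1/x^2}(2+\sin x^{-3})$, with $f(0)=0$. Strict local maxima of $f$ accumulate at the optimal solution $0$. Each is a limit of local maximizers of $F_k$, so no $\varepsilon$ works.

The growth condition in (d), which relaxes $s(k)\le r(k)$, is also needed. If $f=x$, $g_1=x^2-1$ and $\log s(k)/r(k)\to\delta>0$, the maximizers tend to $\sqrt{1+\delta}$.

The constant 1 in (g) cannot be increased. Take

$$f=-x_1^2,\quad g_1=x_2,\quad g_2=-\kappa x_2,\quad g_3=x_1^2-1,\qquad \kappa=\kappa_0(2+x_1),\tag{6}$$

with $0<\kappa_0<1/3$. For $|x_1|\le1$, the minimum of $e^{rg_1}+e^{rg_2}$ over $x_2$ is $\nu(\kappa)=(1+\kappa)\kappa^{-\kappa/(1+\kappa)}$. Here $\nu'>0$ and $\nu(0+)=1$. For constant $s$, maximizers over $X$ therefore satisfy $\liminf F_k(x^k)>-\nu(2\kappa_0)/s$, and the optimal solution $0$ is not a limit point of them. Yet (f) holds for large $s$, and the upper limit in (g) is at most $\nu(2\kappa_0)$, which can be arbitrarily near 1.

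Finally, approximate KKT conditions do not explain the theorem. The program

$$f=-x_1^2,\qquad g_1=|x_2|^{2+x_1^2},\qquad g_2=-x_2,\qquad g_3=x_1^2-1\tag{7}$$

satisfies (a) and (b). For $0<x_2<1$ put $\ell=\log(1/x_2)$, $u_1=1/(\ell g_1)$, $u_2=(2+x_1^2)/(\ell x_2)$ and $u_3=0$. Then $\nabla f=\sum u_i\nabla g_i$, and $\sum|u_ig_i|\to0$ as $x_2\downarrow0$. Thus *every* feasible point satisfies the complementary approximate KKT condition of [2], and their objective values fill $[-1,0]$.

We need two standard facts about definable functions.

**Lemma 1.** (i) If $h(\tau)$ is definable and bounded for small $\tau>0$, then $\tau h'(\tau)\to0$ as $\tau\downarrow0$.

(ii) Let $h(c,\tau)$ be definable for $c$ in an interval and $0<\tau<\delta(c)$. Suppose that $h(c,\tau)$ has a finite limit $h_0(c)$ as $\tau\downarrow 0$, for each $c$. Then, for all but finitely many $c$, $h$ is $C^1$ near $(c,\tau)$ for small $\tau$, and $\partial_ch(c,\tau)\to h_0'(c)$.

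**Proof.** In (i), $\tau h'(\tau)$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $h$ unbounded.

In (ii), the exceptional values of $c$ form a definable set. Suppose that it contains an interval. By cell decomposition there are a subinterval $I$ and a $\delta_0>0$ such that $h_0$ is $C^1$ on $I$ and $h$ is $C^1$ on $I\times(0,\delta_0)$. The limit of $\partial_ch-h_0'$ is then nonzero for each $c\in I$. A positive definable function is bounded away from zero on some subinterval. So, after shrinking the rectangle, $\partial_ch-h_0'$ has one sign on it and is bounded away from zero. Integrating in $c$ and letting $\tau\downarrow0$ contradicts $h\to h_0$. ∎

Now regard $(x,r,s)\in X\times[1,\infty)^2$ as a variable, and drop $k$ from (3). Set

$$y_i=rg_i(x),\qquad Q=\sum_i e^{y_i},\qquad u_i=\frac rs\,e^{y_i}.\tag{8}$$

For $w\in E^n$, let $\sigma_w$ be the slope at $x$ of $z\mapsto F(z)+w\cdot z$, and put

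$$\Delta_w=1/r+\sigma_w+\varphi_++\min(1/s,\,Q).\tag{9}$$

All these quantities are definable.

Let a dot denote differentiation along a curve on which $x$, $f(x)$ and the $g_i(x)$ are differentiable. Freezing $r,s,w$ and applying (5) in both directions along the curve gives

$$\Big|\dot f+w\cdot\dot x-\sum_i u_i\dot g_i\Big|\le\sigma_w|\dot x|.\tag{10}$$

If $r$ also varies differentiably, then $r\dot g_i=\dot y_i-y_i\dot r/r$. Hence

$$\sum_i u_i\dot g_i=\frac1s\Big(\dot Q-\frac{\dot r}{r}\sum_i y_ie^{y_i}\Big).\tag{11}$$

When $\varphi>0$ and $\varphi$ is differentiable along the curve, put $y=r\varphi$, $z_i=y-y_i\ge0$, $R=\sum e^{-z_i}$ and $H=\sum z_ie^{-z_i}$. Then $1\le R\le m$ and $0\le H\le m$. Differentiating $g_i=\varphi-z_i/r$ and using $\dot r/r=\dot y/y-\dot\varphi/\varphi$, we find

$$\sum_i u_i\dot g_i=\frac{ye^y}{s}\left[\Big(R-\frac Hy\Big)\frac{\dot\varphi}{\varphi}+\frac{\dot R}{y}-H\,(1/y)^{\displaystyle\cdot}\right].\tag{12}$$

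Neither identity contains a derivative of $s$. This is what allows $s(k)$ to be arbitrary.

**Lemma 2.** Assume (a)–(c), and fix $w$.

(i) If $\Delta_w\to0$ along a sequence, then $P+\sum|u_ig_i|\to0$.

(ii) If $r\to\infty$, $\sigma_w\to0$, $s$ is bounded and $\limsup Q<1$ along a sequence, then $Q\to0$.

**Proof.** Suppose that either statement fails. Definable choice gives a definable curve $(x,r,s)(\tau)$, $\tau\downarrow0$, on which the hypotheses hold and the quantity in question stays above a positive constant. Along the curve, $Q$ is bounded or tends to infinity. Let the dot be $\tau\,d/d\tau$. In any definable parametrization, Lemma 1(i) gives $\dot f\to0$ and $\dot x\to0$. So $\sum u_i\dot g_i\to0$ by (10).

For (ii), parametrize by $\tau=1/r$. Then $\dot Q\to0$ and $\dot r/r=-1$, so (11) gives $\sum y_ie^{y_i}\to0$. The $y_i$ stay below a negative constant, and therefore $Q\to0$. This is a contradiction.

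For (i), note that

$$P+\sum|u_ig_i|=\frac1s\sum(1+|y_i|)e^{y_i}.\tag{13}$$

If $Q$ is bounded, this tends to zero because $\min(1/s,Q)$ does. If $Q\to\infty$, then $s\to\infty$, $y\to\infty$ and $0<\varphi\to0$. Parametrize by $\tau=\varphi$. Lemma 1(i), applied to $R$ and $1/y$, shows that the bracket in (12) tends to $\lim R\ge1$. Hence $ye^y/s\to0$. This bounds the terms of (13) with $y_i\ge0$, and each other term is at most $1/s$. Again we have a contradiction. ∎

Let $\Lambda$ be the set of pairs $(\bar x,w)$ for which some sequence of triples has $x\to\bar x$ and $\Delta_w\to0$. It is a definable subset of $S\times E^n$.

**Lemma 3.** Assume (a)–(c). If $c\mapsto(x_0(c),w(c))$ is a definable map from an interval into $\Lambda$, then

$$\frac{d}{dc}f(x_0(c))+w(c)\cdot x_0'(c)=0\tag{14}$$

for all but finitely many $c$. Consequently $V=\{f(\bar x):(\bar x,0)\in\Lambda\}$ is finite.

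**Proof.** Otherwise (14) fails on an interval. Choose definably $(x,r,s)(c,\tau)$ with $\Delta_{w(c)}+|x-x_0(c)|<\tau$. After shrinking the interval, one of the following holds for every $c$ as $\tau\downarrow0$:

1. $Q\to0$;
2. $Q$ is bounded and $s\to\infty$;
3. $Q\to\infty$.

By the monotonicity theorem we may change the parameter $\tau$, definably in $c$, so that $r=1/\tau$ in cases 1 and 2, and $\varphi=\tau$ in case 3.

Let the dot be $\partial_c$. Fix a $c$ that is not exceptional in Lemma 1(ii) for $x$, $f(x)$, the $g_i(x)$, and either $Q$ (cases 1 and 2) or $R$ and $1/y$ (case 3).

In cases 1 and 2, $\dot r=0$, so (11) equals $\dot Q/s$. In case 1, $\dot Q\to0$. In case 2, $\dot Q$ is bounded and $s\to\infty$.

In case 3, $\dot\varphi=0$, $\dot R$ is bounded and $(1/y)^{\displaystyle\cdot}\to0$. So the bracket in (12) tends to zero. The factor $ye^y/s$ is one of the products $u_ig_i$, and it tends to zero by Lemma 2(i).

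In every case $\sum u_i\dot g_i\to0$. Since $\dot x\to x_0'(c)$ and $\dot f\to(f\circ x_0)'(c)$, (10) gives (14), a contradiction.

If the definable set $V$ were infinite, it would contain an interval. Choosing $x_0(c)$ with $(x_0(c),0)\in\Lambda$ and $f(x_0(c))=c$ would turn (14) into $1=0$. ∎

**Proof of Theorem 1.** Choose $\varepsilon$ so that $V$ does not meet $(f^*-\varepsilon,f^*)$. By (f), $P_k(x^k)$ is bounded by some $C$, so $\varphi(x^k)\le\log(Cs(k))/r(k)$. By (d), all limit points lie in $S$, and $\limsup f(x^k)\le f^*$.

If $s(k)\to\infty$, then $\Delta_0\to0$ along the sequence. If $s(k)$ is bounded, write

$$Q=s(k)\,(f(x^k)-f^*)+s(k)\,(f^*-F_k(x^k)).\tag{15}$$

By (g), $\limsup Q<1$. Thus $x^k\in T$ for large $k$, and Lemma 2(ii) gives $Q\to0$. Again $\Delta_0\to0$.

A limit point $\bar x$ therefore has $f(\bar x)\in V$. Since $f\ge F_k$, it also has $f^*-\varepsilon<f(\bar x)\le f^*$. Hence $f(\bar x)=f^*$. Finally, $P_k(x^k)\to0$ by Lemma 2(i), so $F_k(x^k)\to f^*$. ∎

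It follows that one global search, of fixed accuracy, is enough. Each later ascent may start from the better of the previous trial solution and the point found by that search.

**Corollary 1.** Assume (a)–(e). Let $x_0\in S$ satisfy $f(x_0)>f^*-\varepsilon$, and let $F_k(x^k)\ge F_k(x_0)$ for large $k$. Suppose either that $s(k)\to\infty$, or that $s(k)\le\bar s$, $x_0\in T$ and $f(x_0)>f^*-1/\bar s$. Then every limit point of $x^k$ is optimal.

**Proof.** In both cases $F_k(x_0)\to f(x_0)$, so (f) and (g) hold. ∎

Lemma 3 also gives a first-order condition in which the objective need not be definable.

**Theorem 2.** Assume (a) and (c), and let the constraints satisfy (b). Then $S$ has a finite partition into $C^1$ manifolds with the following property. Let $f$ be any $C^1$ function, let (d) and (e) hold, and let $s(k)\to\infty$. If $\bar x\in S$ is a limit point of $x^k$, then $\nabla f(\bar x)$ is normal at $\bar x$ to the manifold containing $\bar x$.

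**Proof.** Form $\Lambda$ with the zero function as objective. For $w=\nabla f(\bar x)$, the slope of $w\cdot x-P_k(x)$ at $x^k$ is at most $\sigma_k+|\nabla f(x^k)-w|$. Hence $(\bar x,w)\in\Lambda$.

Let $M\subset S$ be a $C^1$ cell. Let $M'$ consist of those $x\in M$ for which some $w$ with $(x,w)\in\Lambda$ is not normal to $M$ at $x$. If $M'$ had the dimension of $M$, we could choose such a $w(x)$ definably and continuously on a nonempty open part of $M$. A short definable curve in that part, in a direction not orthogonal to $w$, would violate (14). So $M'$ has smaller dimension.

Decompose $S$ into cells. From each cell $M$ keep the complement of the closure of $M'$, and repeat on the remainder, whose dimension is smaller. ∎

We turn to feasibility and rates. From now on assume

(b′) $f,g_1,\dots,g_m$ are continuous and have subanalytic graphs.

This implies (b), and covers analytic and continuous semialgebraic functions. We use two theorems of Hironaka, in the form given in [6, Theorems 0.1 and 4.4].

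First, a compact subanalytic set is the image of a compact real analytic manifold under an analytic map.

Second, let finitely many analytic functions $h_i$ be given on a real or complex manifold. Any compact subset is covered by finitely many images $\pi(K)$ of closed cubes or polydiscs centred at $0$, with $\pi$ analytic near $K$, such that each $h_i\circ\pi$ is identically zero or has the form

$$h_i(\pi(\zeta))=U_i(\zeta)\,\zeta^{a_i},\qquad U_i\text{ analytic and nowhere zero on }K.\tag{16}$$

Each $K$ may be shrunk at will before the finite cover is extracted.

Desingularization was applied to complementarity conditions in [22]. Here it gives curves that rescale one function without moving any small function toward zero. Let $B$ be the ball concentric with $X$ whose radius is larger by 1. Put $h_0=f^*-f$ and $h_i=g_i$ for $i\ge1$. Constants $C$ depend only on the data and $X$.

**Lemma 4.** Under (a), (b′) and (c) there are $\eta,\alpha\in(0,1]$ and $C$ with the following property. If $x\in B$ and $0<|h_j(x)|\le\eta$, there is a curve through $x$ along which, at $x$,

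$$|\dot x|+\sum_i|\dot h_i|\le C|h_j(x)|^\alpha,\tag{17}$$

$$\dot h_j=h_j(x),\qquad \dot h_i=b_ih_i(x)\ \text{ with }0\le b_i\le C\ \text{ whenever }|h_i(x)|\le\eta.\tag{18}$$

**Proof.** Apply both theorems to the graph of $(h_0,\dots,h_m)$ over $B$, and write $x=\pi(\zeta)$. Take the cubes so small that $|\zeta\cdot\nabla U_i|\le|U_i|/2$. Choose $\eta$ below all the $|U_i|$, and $L$ above all the $2|\nabla U_i|/|U_i|$. If $|h_i(x)|\le\eta$, then $h_i\circ\pi\equiv0$ or $a_i\neq0$.

Among the indices $l$ with $a_{jl}>0$, choose one minimizing $\rho=|\zeta_l|$. Write $|a_i|$ for the degree of $\zeta^{a_i}$. Then $\rho^{|a_j|}\le C|h_j(x)|$. So $\rho\le C|h_j(x)|^\alpha$, where $1/\alpha$ is the largest degree that occurs.

Let $e_l$ be the $l$th unit vector and $\xi=\zeta_le_l+L\rho\zeta$. For $a_i\ne0$, the derivative of (16) in the direction $\xi$ is $b_ih_i(x)$, where

$$b_i=a_{il}+\zeta_l\frac{\partial_lU_i}{U_i}+L\rho\Big(|a_i|+\frac{\zeta\cdot\nabla U_i}{U_i}\Big)\ge a_{il}.\tag{19}$$

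In particular $b_j\ge1$. Since $|\xi|\le C\rho$, the curve $\theta\mapsto\pi(\zeta+\theta\xi/b_j)$ satisfies (17) and (18). ∎

Fix any $\alpha$ for which Lemma 4 holds. The next estimates are of a familiar kind. We prove them in order to keep the same exponent.

**Lemma 5.** Under (a), (b′) and (c), every $x\in X$ satisfies

$$f(x)\le f^*+C\varphi(x)_+^\alpha,\qquad \operatorname{dist}(x,S^*)\le C\big(\varphi(x)_++(f^*-f(x))_+\big)^\alpha.\tag{20}$$

If $S^*$ meets the closure of $T$, then for each small $\tau>0$ there is a $z$ with

$$\varphi(z)\le-\tau,\qquad f(z)\ge f^*-C\tau^\alpha.\tag{21}$$

**Proof.** Let $\psi=\sum_{i\ge1}(h_i)_+$. For (20) we may assume that $\psi(x)$ is small. Let $z$ minimize

$$\psi(z)^\alpha+\kappa\big(|z-x|+|f(z)-f(x)|\big)$$

over $B$, where $\kappa>0$ is a small constant. Comparison with $x$ shows that $\psi(z)\le\eta$, that $z$ is interior to $B$, and that $|z-x|+|f(z)-f(x)|\le\psi(x)^\alpha/\kappa$.

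If $\psi(z)>0$, follow backwards the curve of Lemma 4 for the largest $g_j(z)$. The first term falls at a rate of at least $\alpha\psi^\alpha/m$, and the second rises at a rate of at most $\kappa C\psi^\alpha$. This is impossible for small $\kappa$. So $z\in S$, which proves the first inequality. Including $h_0$ in $\psi$ proves the second.

For (21), put $\psi=(\sum_i1/|g_i|)^{-1}$ on $T$, so that $|\varphi|/m\le\psi\le|\varphi|$. Fix $x\in T$. Let $z$ maximize $f+L\min(\psi,\tau)^\alpha$ over the compact set $\{z\in T:\psi(z)\ge\psi(x)\}$.

Suppose that $\psi(z)<\tau$. Along the curve for the largest $g_j(z)$ we have $(1/\psi)^{\displaystyle\cdot}\le-1/|g_j|+C$. For small $\tau$ this gives $\dot\psi\ge\psi/(2m)$, while $|\dot f|\le C\psi^\alpha$. For a large constant $L$, this contradicts maximality. Hence $\varphi(z)\le-\tau$ and $f(z)\ge f(x)-L\tau^\alpha$. Let $x$ tend to an optimal solution and take a limit point of the $z$. ∎

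**Theorem 3.** Assume (a), (b′) and (c), and let $S^*$ meet the closure of $T$. There is a $\kappa>0$ such that, if $r(k)\to\infty$ and $1\le s(k)\le\kappa\,r(k)^\alpha$, then for large $k$ every $x\in X$ with

$$F_k(x)\ge\max_XF_k-\frac1{4s(k)}\tag{22}$$

lies in $T$.

**Proof.** Taking $\tau=\log(4m)/r$ in (21) gives $\max_XF\ge f^*-Cr^{-\alpha}-1/(4s)$. If $x\in X\setminus T$, then $y=r\varphi(x)\ge0$ and $y^\alpha\le e^y$. By (20), for small $\kappa$,

$$F(x)\le f^*-e^y\,(1/s-Cr^{-\alpha})\le f^*-1/s+Cr^{-\alpha}.\tag{23}$$

These bounds contradict (22) when $2C\kappa<1/2$. ∎

The proof uses only (21) and the first inequality in (20). For a convex program with $T\ne\emptyset$ both hold with $\alpha=1$, which gives Murphy's condition $r(k)/s(k)\to\infty$.

Next we show that his rate $1/s(k)$ survives, up to a constant, for local maximizers. Put $t_k=\log r(k)/r(k)$.

**Theorem 4.** Assume the hypotheses of Theorem 1, together with (b′) and $s(k)\le r(k)$. For all large $k$ we have $\varphi(x^k)\le t_k$ and

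$$-Ct_k^\alpha\le f^*-f(x^k)\le C\Big(\frac1{s(k)}+\sigma_k^{1+\alpha}\Big),\tag{24}$$

$$\operatorname{dist}(x^k,S^*)\le C\big(t_k+(f^*-f(x^k))_+\big)^\alpha.\tag{25}$$

For those large $k$ with $x^k\in S$, in particular whenever $s(k)$ is bounded, we also have

$$0\le f^*-f(x^k)\le C\big(t_k^\alpha+\sigma_k^{1+\alpha}\big).\tag{26}$$

**Proof.** Drop the index $k$. Since $P\to0$, eventually $e^{r\varphi}\le s\le r$, so $\varphi\le t$. Then (20) gives (25) and the lower bound in (24).

Let $D=f^*-f(x)$, and suppose that $D>0$. By Theorem 1 we may assume that $D\le\eta$, $2t\le\eta$ and $\sigma\le1$. Use the curve for $h_0$, along which $\dot f=-D$. If $g_i\ge0$, then $\dot g_i\ge0$. If $g_i<0$, then $|\dot g_i|\le C|g_i|$, by (18) when $|g_i|\le\eta$ and by (17) otherwise. So (10), with $w=0$, gives

$$D\le CW+C\sigma D^\alpha,\qquad W=\sum_{g_i<0}u_i|g_i|\le\frac ms.\tag{27}$$

Either $D\le2CW$, or $D^{1/(1+\alpha)}\le D^{1-\alpha}\le2C\sigma$. This proves (24).

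For (26) it remains to show that $W\le Ct^\alpha$ when $x\in S$. If $|g_j|>2t$, then

$$u_j|g_j|\le|y_j|e^{-|y_j|}\le e^{-|y_j|/2}\le1/r\le t^\alpha.$$

If $0<|g_j|\le2t$, use the curve for $g_j$. By (10) and (17), $-\sum u_i\dot g_i\le Ct^\alpha$. In this sum the terms with $|g_i|\le\eta$ are nonnegative, and the $j$th is $u_j|g_j|$. Each remaining term has $u_i\le re^{-r\eta}\le1$ and $|\dot g_i|\le Ct^\alpha$. Hence $u_j|g_j|\le Ct^\alpha$. ∎

For polynomials the exponent can be made explicit. Effective Łojasiewicz inequalities [4, 16] give estimates like (20), but (27) needs the simultaneous control in (18), because the $u_i$ may be unbounded.

Several ideas in the next proof are borrowed. The variety $Z$ goes back to Kashiwara and Kawai [15], and the hyperplane property in Step 1 appears in Briançon, Maisonobe and Merle [8]. The characteristic polynomial argument follows Płoski [21], and Kollár [16] uses a related Bézout count.

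**Theorem 5.** Assume (a) and (c), and let $f$ and the $g_i$ be polynomials of degree at most $d\ge1$. Then Lemma 4, and hence Theorems 3 and 4, hold with

$$\alpha=1/N,\qquad N=\binom{2n-1}{n}d^n.\tag{28}$$

**Proof.** Write $\xi^i$ for the velocity at $x$ that Lemma 4 supplies for $h_i$, with its original exponent. We may decrease $\eta$ and increase $C$. Put $\rho=|h_j(x)|^{1/N}$. We seek $\xi$ with $|\xi|\le C\rho$ such that the line $x+\theta\xi$ satisfies (18). Then (17) follows.

Work in the hyperplane $\nabla h_j(x)\cdot\xi=h_j(x)$, which has dimension $n-1$. The requirements are a ball and one convex condition for each other $i$ with $|h_i(x)|\le\eta$. The vector $\xi^j$ satisfies all of them except possibly the ball. By Helly's theorem it suffices to treat $h_j$ together with at most $n-1$ other functions. Rename these $h_1,\dots,h_p$, with $j=1$ and $p\le n$. We may assume that none vanishes identically and that $h_1$ has a zero in $B$.

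Let $Z\subset\mathbb C^{2n+p}$ be the closure of the image of

$$\Phi(x,v)=(x,q,\omega),\qquad q=\sum_i v_i\nabla h_i(x),\qquad \omega_i=v_ih_i(x).\tag{29}$$

Then $Z$ is irreducible of dimension $n+p$, and $\Phi$ is an isomorphism over the set where $h_1\cdots h_p\ne0$. The set $Z_0=Z\cap\{h_1=0\}$ has pure dimension $n+p-1$.

*Step 1.* Use the complex form of (16) on a large complex ball. Where $h_1(x)$ is small and nonzero, choose $l$ as in Lemma 4. Apply $\zeta_l\partial_l$ to $\sum v_ih_i\circ\pi$, with $v$ fixed. This gives

$$\Big|\sum_i a_{il}\omega_i\Big|\le C|h_1(x)|^{\beta}\,(|q|+|\omega|)\tag{30}$$

for some $\beta>0$, with $a_{1l}\ge1$. Pass to the limit. We obtain a finite set $A$ of nonnegative vectors, each with first entry 1, such that every point of $Z_0$ with $x$ within distance 1 of $B$ satisfies $a\cdot\omega=0$ for some $a\in A$.

*Step 2.* We claim that, on compact subsets of $Z$,

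$$\operatorname{dist}(z,Z_0)\le C|h_1(z)|^{1/N}.\tag{31}$$

It suffices to work near a point $z_0\in Z_0$. Choose a linear map $\ell$ into $\mathbb C^{n+p-1}$ such that $z_0$ is isolated in its fibre under $\Pi=(h_1,\ell)$ on $Z$. A bounded neighbourhood of $z_0$ in $Z$ is then a proper branched covering of a ball under $\Pi$, with some number $\mu$ of sheets [10].

A generic fibre avoids $h_1\cdots h_p=0$. It therefore gives $\mu$ isolated solutions $(x,v)$ of a system with one equation of bidegree at most $(d,0)$ and $n+p-1$ equations of bidegree at most $(d,1)$. The two-homogeneous Bézout theorem [18] bounds their number by the coefficient of $\xi_1^n\xi_2^p$ in $d\xi_1(d\xi_1+\xi_2)^{n+p-1}$. Thus $\mu\le\binom{n+p-1}{p}d^n\le N$.

For a linear form $\lambda$ of norm 1, take the monic polynomial whose roots are the values of $\lambda$ on a fibre, counted with multiplicity. Its coefficients are bounded holomorphic functions on the ball. They are therefore Lipschitz on a smaller ball, uniformly in $\lambda$. Over $\Pi(z)$ this polynomial vanishes at $\lambda(z)$. Let $z_1,\dots,z_\mu\in Z_0$ be the fibre over $(0,\ell(z))$. Comparing the two polynomials at $\lambda(z)$ gives

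$$\prod_{\nu=1}^{\mu}|\lambda(z-z_\nu)|\le C|h_1(z)|.\tag{32}$$

Some $\lambda$ satisfies $|\lambda(z-z_\nu)|\ge|z-z_\nu|/C$ for all $\nu$, since thin neighbourhoods of $\mu$ hyperplanes cannot cover the unit sphere. This proves (31).

*Step 3.* Let $x\in B$ with $|h_1(x)|$ small, and let $v$ be real. Steps 1 and 2, with homogeneity in $v$, give

$$\min_{a\in A}|a\cdot\omega|\le C\rho\,(|q|+|\omega|).\tag{33}$$

Consider the compact convex set of vectors $\big(b_ih_i(x)-\nabla h_i(x)\cdot\xi\big)_{i\le p}$, where $|\xi|\le C\rho$ and $\operatorname{dist}(b,\operatorname{conv}A)\le C\rho$. Its support function at $v$ is $\max_{a\in A}a\cdot\omega+C\rho(|q|+|\omega|)$, which is nonnegative by (33). Hence the set contains zero.

We thus have $\nabla h_i\cdot\xi=b_ih_i$ with $b$ bounded, $b_i\ge-C\rho$ and $b_1\ge1-C\rho$. Add to $\xi$ the vector $C\rho\sum\xi^i$, summed over those $i\le p$ with $h_i(x)\neq0$. By (18), this makes $b_i\ge0$ for those $i$, and $b_1\ge1$. Where $h_i(x)=0$, the derivative of $h_i$ remains zero. Dividing by $b_1$ gives the required vector. ∎

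The order $d^n$ cannot be improved. For odd $d$, consider the usual chain

$$\text{maximize }-x_1\quad\text{subject to}\quad x_{i+1}-x_i^d\le0\ \ (i<n),\qquad -x_n^d\le0,\qquad x_1-1\le0.\tag{34}$$

Here $S$ is compact, $T$ is dense in $S$, and $f^*=0$. Put $M=d^n$.

At the point $x_i=-r^{-d^{i-1}/M}$ we have $F\ge r^{-1/M}-(n+3)/s$, whereas $F<0$ on $S$. For large $r$, the maximizers over $X$ are therefore infeasible once $s>(n+3)r^{1/M}$.

For $s=1$, the maximizers are eventually feasible by Theorem 3. Applying (21) with $\tau=t_k$ gives $P_k(x^k)\le Ct_k^\alpha$. Hence $\varphi(x^k)\le-\alpha t_k/2$ for large $k$, and the constraints force $f^*-f(x^k)\ge(\alpha t_k/2)^{1/M}$.

So neither Theorem 3 nor (26) holds in general with $\alpha>d^{-n}$ for odd $d$. For even $d$, use the example with $d-1$. When $n=1$ and $d$ is odd, (28) is exact. For larger $n$ we do not know how much of the binomial factor is needed.

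We end with the trial multipliers $u_i^k$ defined by (8). If the data in Theorem 1 are $C^1$, then (e) and Lemma 2 give

$$\nabla f(x^k)-\sum_iu_i^k\nabla g_i(x^k)\to0,\qquad \sum_i|u_i^kg_i(x^k)|\to0.\tag{35}$$

Every limit point of $(x^k,u^k)$ therefore consists of an optimal solution and a vector of Lagrange multipliers for it.
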